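# THE PROMPT-LEVEL GAUGE IS NOT FREE: A ONE-NEURON REWARD IS HARD TO LEARN WITHIN PROMPTS AND EASY ACROSS THEM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Preference datasets compare responses only within a prompt. This hides the reward level of each prompt, a loss considered harmless when the goal is to pick the better response to a given prompt. We show that it can make that goal computationally unreachable. Let the reward be a single monotone neuron with a known activation, and let the labels follow Bradley–Terry exactly. Then $O(d/\varepsilon^2)$ within-prompt comparisons determine a policy with regret $\varepsilon$. Yet under the Learning with Errors assumption with polynomial modulus, no polynomial-time learner finds one from singly labelled pairs, even for a ReLU, a sigmoid or a binary reward. For one fixed Lipschitz activation with bounded weights, hardness persists with $\varepsilon^{-2+\gamma}$ annotations on every prompt and $d^{1-\gamma}$ exact reward values, for any $\gamma>0$. The exponent 2 is sharp. Pairing the same responses across prompts, with one label per pair, makes both the Lipschitz and the binary problem solvable in polynomial time.

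## 1 INTRODUCTION

Anonymous (2027) audit six preference corpora and find no comparison between responses to different prompts. In four of them the comparison graph is essentially a perfect matching with one label per edge. Such data is unchanged when a function of the prompt is added to the reward, an invariance they call the *prompt-level gauge*. They conclude that it matters for decisions that pool prompts, that within-prompt decisions lose nothing, and that a few cross-prompt anchors repair it.

That analysis concerns information. It is carried out for a linear head, where fitting is convex. We ask what the comparison graph lets an *efficient* learner do once the head has a single nonlinearity.

**Finding** Two isomorphic comparison graphs on the same responses can lie on opposite sides of polynomial time. The hard one is the within-prompt matching in common use, and it is hard even when the learner is judged only on within-prompt decisions. Table 1 gives the picture.

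Table 1: Reaching within-prompt regret $\varepsilon$ for a one-neuron reward. Every cell is solvable from polynomially many prompts if computation is unlimited. "Hard" assumes LWE and survives $d^{1-\gamma}$ exact reward values.

| Comparison graph | Binary reward | Lipschitz activation, bounded weights |
|---|---|---|
| Within prompts, 1 label per pair | **hard** | **hard** |
| Within prompts, 2 to $\varepsilon^{-2+\gamma}$ labels per pair | polynomial | **hard** |
| Within prompts, $\tilde O(\varepsilon^{-2})$ labels per pair | polynomial | polynomial |
| Across prompts, 1 label per pair | polynomial | polynomial |

**Why the pairing matters** Against an independent opponent, the win probability of a response is a monotone function of its score. Efficient algorithms exploit that monotonicity. Within a prompt the two scores are coupled, and the label reads a difference of two monotone functions. The trend can then cancel, leaving an oscillation along a hidden direction.

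Two things obstruct a proof along these lines. The sign of the reward difference is a halfspace, so it cannot oscillate freely. Repeated labels also reveal higher powers of the difference, and each power must be hidden.

**Contributions**

1. **A sharp threshold for within-prompt data** (Theorem 2). Efficient learning needs $\varepsilon^{-2+o(1)}$ labels per prompt, which is enough to decide each pair in isolation. Ties, graded preferences and anchors do not lower the exponent.
2. **Hardness for standard neurons** (Theorem 3) with one label per prompt.
3. **Efficient learners for the other designs** (Theorem 4). These are short reductions to published algorithms, and they turn the lower bounds into separations.

## 2 Related work

**Comparison graphs and cross-prompt annotation** Topology governs statistical error in Bradley–Terry models (Shah et al., 2016). Recent work studies graphs with features (Anonymous, 2027; Zhang, 2026) and compares pointwise with pairwise losses (Lee et al., 2026). Sun et al. (2024) advocate cross-prompt annotation because it enlarges reward gaps. They also propose regressing on the marginal win probability, which is the idea behind Theorem 4(a). We know of no earlier computational separation between the two designs.

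**Learning one neuron** A monotone Lipschitz neuron is efficiently learnable from pointwise labels under any distribution on the unit ball (Kalai & Sastry, 2009; Kakade et al., 2011). So is a halfspace with random label noise (Blum et al., 1998). Our results show that neither guarantee extends to within-prompt comparisons. Periodic neurons are hard even from pointwise labels (Song et al., 2021), and Proposition 5 is a simple variant of that fact.

**Halfspaces with Massart noise** The closest lower bounds concern halfspaces whose flip rates are set by an adversary (Diakonikolas & Kane, 2022; Nasser & Tiegel, 2022). Diakonikolas et al. (2022) derive such hardness from subexponential LWE, at constant error and with one label per example. Our error is inverse polynomial. In exchange, the noise follows a known parametric model, labels may be repeated up to the optimal exponent, and polynomial LWE suffices.

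**Borrowed techniques** Passing from LWE to continuous and Gaussian samples follows Bruna et al. (2021), Gupte et al. (2022) and Diakonikolas et al. (2022). Polynomial features and mixtures over lattice spacings appear in the Massart constructions. Chebyshev moment matching is a standard lower-bound device (Wu & Yang, 2019).

## 3 Setup: one neuron and two ways to pair responses

**Data and model** Prompts are drawn independently. Each has two responses with features $\phi_+,\phi_-\in\mathbb R^d$, whose coordinates are $b$-bit rationals. An *instance* consists of their joint law, a vector $\theta$ and a nondecreasing activation $f$. The rewards are
$$r_\pm=f(\langle\theta,\phi_\pm\rangle)\in[0,1],\qquad \Delta=r_+-r_-.$$
Comparing responses $v,v'$ gives a Bradley–Terry label $Y\in\{\pm1\}$ with $\Pr(Y=1)=\sigma(r(v)-r(v'))$, where $\sigma$ is the logistic function.

An instance is *regular* if $\|\phi_\pm\|_2\le1$, $\|\theta\|_2\le d$ and $f:\mathbb R\to[0,1]$ is 1-Lipschitz. It is *binary* if $f(t)=\mathbf 1\{t>0\}$.

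**Regret** A policy $\pi$ maps $(\phi_+,\phi_-)$ to $\{+,-\}$. Its regret is
$$\operatorname{Reg}(\pi)=\mathbb E[\max(r_+,r_-)-r_\pi],$$
which is invariant under the gauge. A within-prompt label has conditional mean $m=\tanh(\Delta/2)$. With $m^-=\max(-m,0)$,
$$\mathbb E[Y\mathbf 1\{\pi=-\}]=-\mathbb E[m^-]+\mathbb E[|m|\mathbf 1\{\pi\text{ errs}\}],\qquad 0.4|\Delta|\le|m|\le0.5|\Delta|.\tag{1}$$
A learner is *efficient* for a class if, on every instance in it, the learner runs in time $\mathrm{poly}(d,b,1/\varepsilon)$ and reaches regret at most $\varepsilon$ with probability $2/3$. Its policy may be any circuit.

**Designs** The *within-prompt matching* compares the two responses to each prompt once. The *cross-prompt matching* groups prompts in twos and matches the responses of one to those of the other at random. Both are perfect matchings on the same vertices.

We also allow richer within-prompt feedback. An *annotation format* is a family of probabilities $p(\cdot\mid\Delta)$ on a fixed finite set, each positive and real-analytic near $\Delta=0$. Examples are Bradley–Terry and Thurstone labels, ordered-logit ratings with ties, and Plackett–Luce rankings of a fixed number of draws from the two responses. Annotations of a prompt are conditionally independent.

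**The LWE assumption** Let $\chi$ be the discrete Gaussian of parameter $3\sqrt n$, truncated to $[-n,n]$. A *secret* is $s=(s',1)\in\mathbb Z^n$ with $s'\sim\chi^{n-1}$, so $\|s\|_1\le n^2$. An LWE sample is a uniform $a\in\mathbb Z_q^n$ subject to $\langle s,a\rangle\equiv e\pmod q$, with a fresh $e\sim\chi$.

We assume that for every constant $c$ there is a modulus $n^c\le q\le n^{O(1)}$ at which polynomial-size circuits have negligible advantage in distinguishing LWE samples from uniform ones. This is the problem of Regev (2009) in the normal form of Applebaum et al. (2009).

## 4 What the pairing decides

Appendix A contains all proofs.

### 4.1 The information is there

**Proposition 1.** *On every instance, $O(d/\varepsilon^2)$ prompts from the within-prompt matching suffice for a computationally unbounded learner to reach regret $\varepsilon$ with probability $2/3$.*

In words: one label per prompt is statistically enough, whatever the activation.

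### 4.2 No efficient learner can use it

**Theorem 2 (Within-prompt data is hard below $\varepsilon^{-2}$ labels per prompt).** *Assume LWE and fix $\gamma\in(0,1)$. There is a nondecreasing 1-Lipschitz $f:\mathbb R\to[0,1]$ with the following property. For every annotation format, regular instances with activation $f$ have no efficient learner that uses at most $\varepsilon^{-2+\gamma}$ within-prompt annotations per prompt.*

*This holds even if the learner need only work for $\varepsilon\ge d^{-\gamma}$, and may adaptively request the exact rewards of $d^{1-\gamma}$ responses in its sample.*

In words: no polynomial number of prompts compensates for labelling each one too lightly. Two exact rewards simulate a cross-prompt comparison, so $d^{1-\gamma}/2$ anchors do not help either.

The activation in Theorem 2 is constructed for the purpose. With one label per prompt and no bound on the weights, the usual activations are already hard.

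**Theorem 3 (Standard neurons).** *Assume LWE and fix $\gamma\in(0,1)$. Let $f$ be the threshold, ReLU, sigmoid or softplus function. Instances with activation $f$ have no efficient learner from the within-prompt matching, even with the two relaxations in Theorem 2.*

In words: suppose each response is acceptable or not according to a linear classifier. Choosing the acceptable one is then hard to learn from the standard data format.

In these instances $\phi_\pm=(\pm x,\,x\otimes x,\,1)$. The block $x\otimes x$ is constant within a prompt, so it lies in the null space of the comparison Laplacian of Anonymous (2027). That block decides on which prompts the neuron is active, and so hides which labels are informative.

### 4.3 Changing the graph restores tractability

**Theorem 4 (Easy designs).** *Efficient learners exist in the following cases.*

*(a) Regular instances with unknown activation, and binary instances, from the cross-prompt matching.*

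*(b) Binary instances, from two within-prompt labels per prompt.*

*(c) All instances, from $O(\varepsilon^{-2}\log(d/\varepsilon))$ within-prompt labels per prompt.*

In words: rewiring the matching removes the barrier with no repeated labels. The instances of Theorem 2 have $\varepsilon=d^{-\Theta(1)}$, so part (c) shows that its exponent is optimal.

Repetition stops helping in a slightly larger model. Call an instance *two-link* if it is regular except that $r_\pm=f_\pm(\langle\theta,\phi_\pm\rangle)$, with a separate activation for each response.

**Proposition 5.** *Two-link instances have an efficient learner from the cross-prompt matching. Under LWE they have none from within-prompt Bradley–Terry labels, however these are allocated.*

In words: here every within-prompt comparison graph is hard.

## 5 Discussion

**What the contribution is** Invariance of an objective under the gauge does not imply that the gauge can be discarded during learning. The prompt-level reward never affects the final decision, yet it can be what makes the parameter findable.

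This also limits diagnostics. By the first step of Lemma 6, the instances $I_s$ behind Theorem 2 are computationally indistinguishable from data whose annotations are independent of the features. No polynomial-time audit, spectral or otherwise, detects their signal.

**Limitations and scope** The lower bounds are conditional on LWE. They use worst-case feature distributions at inverse-polynomial regret, and they do not show that any existing corpus is hard. The cross-prompt learners assume that annotators use one reward scale across prompts.

In Theorem 3 the weights are polynomial in $d$, with an exponent that depends on the learner being ruled out. We do not settle whether a ReLU can be learned within prompts in time polynomial in $\|\theta\|_2$. The two-sided separations are those of Table 1 and Proposition 5.

## A PROOFS

Throughout, $n$ is large, $c,C$ are positive constants and $\mathbb T=\mathbb R/\mathbb Z$. Distances between laws are in total variation.

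Each construction computes its features from a vector $x\in\mathbb R^n$, first rounded to multiples of $2^{-n}$, so $b=O(n)$. Rounding moves the scores and the law of the feedback by $2^{-\Omega(n)}$. The coordinates being rounded have polynomially bounded densities, so $n^2$-bit arithmetic reproduces them except with probability $2^{-\Omega(n)}$. We absorb both errors and argue with real numbers.

### A.1 A common reduction

Write $y$ for all the feedback on one prompt, and assume it includes a Bradley–Terry label $Y$. Consider instances $I_s$ indexed by secrets, with a common dimension and activation. Consider also a random triple $(y,\rho,\Psi)$ whose law does not depend on $s$, where:

- $y$ is feedback with $\mathbb EY\ge0$;
- $\rho$ is a probability density on $\mathbb T$ whose variation $\operatorname{var}(\rho)$ is at most $n^{O(1)}$;
- $\Psi$ is a polynomial-size randomised map from $\mathbb T^n$ to feature pairs.

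We call the family *masked*, with error $\delta$ and gain $g$, if some such triple satisfies the following for every $s$.

1. If, given the triple, $z$ has density $\rho(\langle s,z\rangle)$ on $\mathbb T^n$, then $(\Psi(z),y)$ is within $\delta$ of a sample from $I_s$.
2. If $z$ is uniform and independent of the triple, then $(\Psi(z),y)$ is within $\delta$ of a product law with the same marginal for $y$.
3. Under $I_s$, $\mathbb E[m^-]\ge g$.

The *direct sum* of $I_{s_1},\dots,I_{s_M}$ places them on disjoint blocks of coordinates, concatenates their weights, and draws each prompt from a uniformly chosen block.

**Lemma 6.** *Assume LWE. Take a masked family with $M,N,1/g\le n^{O(1)}$ and $\delta(N+g^{-2})\to0$. No learner with running time $N$ and at most $M/10$ reward requests reaches regret $g/10$ with probability $2/3$ on every direct sum, for all large $n$.*

*Proof.* **Converting samples.** Given $a\in\mathbb Z_q^n$, draw a triple, then $E\sim\rho$ and $V$ uniform on $[0,1)^n$. Set
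$$z=(a+V)/q+(0,\dots,0,E)\pmod 1,$$
and output $(\Psi(z),y)$. If $a$ is uniform, then $z$ is uniform and independent of the triple.

If $a$ is an LWE sample, the first $n-1$ coordinates of $z$ are uniform and
$$\langle s,z\rangle\equiv E+(e+\langle s,V\rangle)/q.$$
Conditionally on $(a,V)$, this has density $\rho$ shifted by at most $2n^2/q$. Hence $z$ is within $n^2\operatorname{var}(\rho)/q$ of the law in condition 1. Choose a polynomial $q$ that makes this $o(1/(N+g^{-2}))$.

**The distinguisher.** Choose a block $i$ uniformly, and draw secrets for the other blocks. Run the learner, using converted samples for block $i$ and true samples elsewhere. Reject if it requests a reward in block $i$ or exceeds its time. Otherwise, average $Y\mathbf 1\{\pi=-\}$ over $\lceil1000/g^2\rceil$ fresh converted samples in block $i$. Accept if the average is below $-g/4$.

**Uniform input.** By condition 2, up to a total error $o(1)$, the averaged variables are independent with mean $\mathbb EY\cdot\Pr(\pi=-)\ge0$. Chebyshev's inequality bounds the acceptance probability by $0.016+o(1)$.

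**LWE input.** Up to a total error $o(1)$, the run agrees with a true run on a direct sum until a request reaches block $i$. The true run is independent of $i$. So a request reaches block $i$ with probability at most $1/10$.

If the regret is at most $g/10$, then at most a tenth of the blocks have regret above $g$. On every other block, Eq. 1 gives $\mathbb E[Y\mathbf 1\{\pi=-\}]\le-g/2$. The acceptance probability is therefore at least $2/3-0.2-0.016-o(1)>0.4$.

By averaging, fix all randomness that is independent of the input, including the triples and the other blocks' data, while keeping this advantage. The result is a polynomial-size circuit, contradicting LWE. □

### A.2 Proof of Proposition 1

Minimise the empirical mean of $Y\mathbf 1\{\pi=-\}$ over the policies $\operatorname{sign}\langle\theta',\phi_+-\phi_-\rangle$. This class has VC dimension at most $d$. By monotonicity, $\theta'=\theta$ has zero regret. With $N$ prompts, uniform convergence gives excess loss $O(\sqrt{d/N})$ with probability $2/3$. By Eq. 1 the excess loss is at least $0.4\operatorname{Reg}(\pi)$. □

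### A.3 Proof of Theorem 2

The reward difference will be a multiple of $G(\langle s,x\rangle)$, where $G$ is a positive periodic function with one narrow negative dip. Lemma 7 hides the first $n$ powers of $G$. Lemma 8 realises $G$ as a difference of values of one monotone function.

Put $\ell=n^{-2}$ and $S(t)=(\sin(\pi t)/(\pi t))^2$, and define
$$G_0(u)=1+\ell-\cos2\pi u,\qquad G(u)=G_0(u)-2\ell\,S(u/\ell).\tag{2}$$

Let $\mathcal A$ be the Banach algebra of real functions $h(u)=\int e^{2\pi i\xi u}\,\nu(d\xi)$, with norm $\|h\|_{\mathcal A}=|\nu|(\mathbb R)\ge\sup|h|$. The *spectrum* of $h$ is the support of $\nu$. Call $h$ *high-pass* if its spectrum avoids $(-\frac12,\frac12)$.

The function $S$ has integral 1, norm 1 and spectrum $[-1,1]$. Hence $\|G\|_{\mathcal A}\le3$, and $G$ has spectrum in $[-n^2,n^2]$.

**Lemma 7.** *There is $w\in\mathcal A$, with $\|w-1\|_{\mathcal A}=O(1/n)$ and spectrum in $[-n-1,n+1]$, such that*
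$$w\,R(G)-\int_0^1R(G_0(u))\,du$$
*is high-pass for every real polynomial $R$ of degree at most $n$.*

*Proof.* Let $T_j$ be the Chebyshev polynomials and $P_j(t)=T_j(1+\ell-t)$. Then $P_j(G_0(u))=\cos2\pi ju$. For $1\le j\le n$ put $K_j=P_j(G)-P_j(G_0)$.

On $[-1,1]$ we have $|T_j'|\le n^2$. If $1\le\cosh a\le1+2\ell$, then $|a|\le2/n$, so
$$T_j'(\cosh a)=\frac{j\sinh ja}{\sinh a}\le n^2\cosh2\le4n^2.$$
Thus $|K_j(u)|\le8S(u/\ell)$ and $\|K_j\|_{L^1}\le8\ell$.

For integrable $h\in\mathcal A$, let $\Pi h$ have Fourier transform $\hat h\,\mathbf 1_{[-1/2,1/2]}$. Then $\|\Pi h\|_{\mathcal A}\le\|h\|_{L^1}$, and $h-\Pi h$ is high-pass. Consider the equation
$$w=1-\sum_{i=1}^n2\cos(2\pi iu)\,\Pi(wK_i),\tag{3}$$
where $i$ is a summation index. The linear operator on the right has norm at most $16n\ell=16/n$ on $\mathcal A$. So Eq. 3 has a solution with $\|w-1\|_{\mathcal A}=O(1/n)$, and the equation gives the bound on its spectrum.

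Multiplying $\Pi h$ by a cosine of nonzero integer frequency gives a high-pass function. Hence $w-1$ is high-pass, which is the claim for $R=P_0$. For $j\ge1$,
$$wP_j(G)=\cos2\pi ju+wK_j-\sum_{i=1}^n\big[\cos2\pi(i+j)u+\cos2\pi(i-j)u\big]\,\Pi(wK_i).$$
The only cosine of frequency zero occurs at $i=j$. Its term combines with $wK_j$ to give $wK_j-\Pi(wK_j)$. So $wP_j(G)$ is high-pass, while $\int_0^1P_j(G_0)=0$. The polynomials $P_0,\dots,P_n$ form a basis, and the claim follows. □

**Lemma 8.** *The function $G$ has one positive zero $u_0<\ell$, and $G\le-\ell/2$ on $[-\ell/4,\ell/4]$. Put $\beta=1-n^{-23}$ and $J=[-u_0^2,4n^6]$. There is $F:J\to\mathbb R$ with $0<F'\le Cn^{27}$ such that*
$$F(v)-F(\beta v)=G(u)\qquad\text{whenever }v=u^2-u_0^2\in J.$$

*Proof.* For $|u|\ge\ell$ we have $S(u/\ell)\le\pi^{-2}$, so $G\ge\ell/2$. For $t\in[0,1]$,
$$G(\ell t)/\ell=(1-\cos2\pi\ell t)/\ell+\big(1-2S(t)\big).$$
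The first term is nonnegative, increasing and $O(\ell)$. The second is increasing, is below $-0.6$ at $1/4$, and is positive at $1/2$. Its derivative is bounded away from zero on $[1/8,3/4]$. This proves the first sentence, with $u_0\in(\ell/4,\ell/2)$. It also gives $|G(u)|\ge c|u-u_0|$ on $[0,\ell]$.

Since $G$ is even and entire, $G(u)=D(u^2-u_0^2)$ for an entire $D$ with $D(0)=0$. The preceding bounds give
$$D(v)/v\ge cn^{-8}\quad\text{on }J.$$
The norm and spectrum of $G$ give $|G^{(j)}|\le3(2\pi n^2)^j$. Moreover
$$D'(u^2-u_0^2)=\frac{G'(u)}{2u}=\frac12\int_0^1G''(tu)\,dt.$$
The right side is again even in $u$, so the same identity applies to it. We obtain $|D'|\le Cn^4$ and $|D''|\le Cn^8$ on $J$.

Define $F(v)=\sum_{j\ge0}D(\beta^jv)$, so that $F(v)-F(\beta v)=D(v)$. Then
$$(1-\beta)F'(v)=\sum_{j\ge0}(\beta^j-\beta^{j+1})D'(\beta^jv).$$
This is a Riemann sum for $\int_0^1D'(tv)\,dt=D(v)/v$. Its error is at most $(1-\beta)|v|\sup_J|D''|\le Cn^{-9}$, so it is positive. It is also at most $\sup_J|D'|\le Cn^4$. □

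**The activation.** Let $L=\lceil36/\gamma\rceil$ and $\alpha=n^{-L}$. On $J$ the function $\alpha F$ has slope at most 1 and total rise at most $n^{-2}$. The intervals $n^8+J$ are disjoint as $n$ varies.

Let $f$ be the continuous function that starts at 0, equals a constant plus $\alpha F(t-n^8)$ on $n^8+J$ for each large $n$, and is constant between these intervals. It is nondecreasing, 1-Lipschitz and $[0,1]$-valued. It depends only on $\gamma$.

**The instances.** Let $\mathcal N$ be the density of $N(0,nI_n)$ and write $u=\langle s,x\rangle$. In $I_s$, draw $x$ with density proportional to $w(u)\mathcal N(x)$ on $\|x\|_2\le2n$. Set
$$\phi_+=\frac{(x\otimes x,\,1,\,1)}{5n^2},\qquad\phi_-=\frac{(\beta\,x\otimes x,\,\beta,\,1)}{5n^2},\qquad\theta=5n^2\,(s\otimes s,\,-u_0^2,\,n^8).$$
The two scores are $n^8+v$ and $n^8+\beta v$, where $v=u^2-u_0^2\in J$. By Lemma 8,
$$\Delta=\alpha G(u).$$
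Also $\|\phi_\pm\|_2\le1$ and $\|\theta\|_2\le6n^{10}$.

Under $\mathcal N$, the variable $u$ is Gaussian with variance in $[n,n^5]$. Since $w-1$ is high-pass, $\int w\mathcal N=1+O(e^{-cn})$. The event $\|x\|_2>2n$ has probability $O(e^{-cn})$. Up to these errors, $x$ has density $w(u)\mathcal N(x)$.

The event $|u|\le\ell/4$ has probability at least $c\ell n^{-5/2}$, and on it $m^-\ge\alpha\ell/5$. So condition 3 holds with $g=10\alpha n^{-7}$.

**The likelihood is nearly a polynomial.** Let $y$ consist of $k=n^{2L-6}$ annotations and one further Bradley–Terry label $Y$. Write $Q(y\mid\Delta)$ for its law, and put
$$\Lambda_y(t)=Q(y\mid\alpha t)/Q(y\mid0).$$
Call $y$ *typical* if $|\partial_\Delta\log Q(y\mid0)|\le n\sqrt k$.

When $y$ is drawn at any $|\Delta|\le3\alpha$, this derivative is a sum of $k+1$ independent bounded terms, each with mean $O(\alpha)$. Since $\alpha\sqrt k=n^{-3}$, Hoeffding's inequality shows that $y$ is atypical with probability $O(e^{-cn^2})$.

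For typical $y$ and complex $|t|\le n$, analyticity of the format gives
$$|\log\Lambda_y(t)|\le n\sqrt k\,\alpha|t|+Ck\alpha^2|t|^2=O(1/n).$$
By Cauchy's estimate, the $j$th Taylor coefficient of $\Lambda_y$ has modulus at most $2n^{-j}$. Its Taylor polynomial $R_y$ of degree $n$ therefore satisfies
$$\sup_{|t|\le3}|\Lambda_y(t)-R_y(t)|\le2^{-n},\qquad\|R_y(G)-1\|_{\mathcal A}=O(1/n).\tag{4}$$
Put $c_y=\int_0^1R_y(G_0)=1+O(1/n)$. By Lemma 7,
$$wR_y(G)=c_y(1+H_y),\tag{5}$$
where $H_y$ is high-pass, has norm $O(1/n)$, and has spectrum in $[-2n^3,2n^3]$. For atypical $y$ put $H_y=0$.

**The mask.** Draw $y$ from $Q_0=\int_0^1Q(\cdot\mid\alpha G_0(u))\,du$. Since $G_0>0$, we have $\mathbb EY>0$.

In polar form, $H_y(u)=\int\cos2\pi(\xi u+\varphi(\xi))\,|\nu|(d\xi)$, where $|\nu|$ has mass below 1. Draw $\xi$ from this subprobability measure and set
$$\rho(t)=1+\cos2\pi(t+\varphi(\xi)).$$
With the remaining probability set $\xi=1$ and $\rho\equiv1$. Then $\operatorname{var}(\rho)\le4$ and
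$$\mathbb E[\rho(\xi u)\mid y]=1+H_y(u).$$

The map $\Psi$ draws $x\sim\mathcal N$ conditionally on $\xi x\equiv z\pmod1$ and returns its features. Each coordinate of $x$ is a discrete Gaussian, concentrated on polynomially many points up to exponentially small error. So $\Psi$ has polynomial size.

Because $|\xi|\ge1/2$, Poisson summation shows that $\xi x\bmod1$ has density $1+O(e^{-cn})$ under $\mathcal N$. For uniform $z$, the output $x$ is therefore within $O(e^{-cn})$ of $\mathcal N$, whatever $(y,\xi)$ is. This is condition 2.

Now let $z$ have density $\rho(\langle s,z\rangle)$. Since $s$ is integral, $x$ has density $\rho(\xi u)\mathcal N(x)(1+O(e^{-cn}))$. Up to that factor, the joint density of $(x,y)$ is $Q_0(y)(1+H_y(u))\mathcal N(x)$.

For typical $y$, Eq. 4 gives $Q_0(y)=Q(y\mid0)(c_y+O(2^{-n}))$. Eqs. 4 and 5 then give
$$Q_0(y)\,(1+H_y(u))=w(u)\,Q(y\mid\alpha G(u))+O(2^{-n})\,Q(y\mid0).$$
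Integrate against $\mathcal N$ and sum over $y$, recalling that atypical $y$ has exponentially small probability under both laws. This proves condition 1 with $\delta=O(e^{-cn})$.

**Conclusion.** Put $\varepsilon=g/10=n^{-L-7}$. Since $\gamma(L+7)\ge20$, we have $\varepsilon^{-2+\gamma}\le k$.

Take $M$ to be a sufficiently large fixed power of $n$, and let $d=M(n^2+2)$. Then
$$d^{-\gamma}\le\varepsilon,\qquad d^{1-\gamma}\le M/10,\qquad6n^{10}\sqrt M\le d.$$
Every direct sum is thus a regular instance. An efficient learner as in the theorem would run on it in time $n^{O(1)}$, contradicting Lemma 6. □

### A.4 Proof of Theorem 3

All four activations are nonnegative and Lipschitz away from 0. They satisfy $0<f(\frac12)\le1$ and $f(-t)=O(1/t)$ as $t\to\infty$. Put $\tau_0=\tanh(f(\frac12)/2)$. Let $\kappa$ be an inverse polynomial in $n$, fixed at the end, and let $\eta=\kappa^2$.

**The mask.** Draw a uniform sign $\zeta$, and a label $Y$ with $\mathbb E[Y\mid\zeta]=\tau_0\zeta$. Let $\rho$ be uniform on $\zeta\eta\,[1,1+\kappa]$, so $\operatorname{var}(\rho)=2\kappa^{-3}$.

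The map $\Psi$ represents $z$ in $[-\frac12,\frac12)^n$ and draws $\lambda$ uniformly from $[1,1+\kappa]$. It sets $x=\lambda z$ and returns $\phi_\pm=(\pm x,\,x\otimes x,\,1)$. Since $\Psi$ does not depend on $Y$, condition 2 holds.

**Rescaling erases the label on all layers but one.** Suppose $z$ has density $\rho(\langle s,z\rangle)$. Primes denote the first $n-1$ coordinates. Then $z'$ is uniform on the cube, and $\langle s,z\rangle=j+E$. Here $E\sim\rho$ is independent of $z'$, and $j$ is the integer nearest to $\langle s',z'\rangle-E$. The vector $x$ is determined by
$$x'=\lambda z',\qquad t:=\langle s,x\rangle=\lambda(j+E).$$
Let $j(x')$ be the integer nearest to $\langle s',x'\rangle$. We modify the law of $(x',t,Y)$ in three steps.

1. Replace $j$ by $j(x')$. The numbers being rounded are both within $\kappa n^2$ of $\langle s',z'\rangle$. That variable is uniform modulo 1 unless $s'=0$, in which case both integers are 0. The cost is $O(\kappa n^2)$.
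2. Replace $x'$ by a uniform point of the unscaled cube, independent of $(\lambda,E,Y)$. The cost is at most $n\kappa$.
3. When $j=j(x')\ne0$, replace $t=\lambda(j+E)$ by $\lambda j$. Given $(x',E,Y)$, these are uniform on intervals of length at least $\kappa/2$ whose endpoints differ by at most $4\eta$. The cost is $O(\eta/\kappa)=O(\kappa)$.

Let the resulting law of $x$ be the prompt law of $I_s$. There are two cases.

- If $j(x')\ne0$, then $|t|\ge1$ and $\mathbb E[Y\mid x]=0$.
- If $j(x')=0$, then $|t|/\eta\in[1,1+3\kappa]$ and $\mathbb E[Y\mid x]=\tau_0\operatorname{sign}(t)$.

**One neuron produces these labels.** Choose $\theta$ so that
$$\langle\theta,\phi_\pm\rangle=\tfrac12-\kappa^{-1}(1\mp t/\eta)^2.$$
Expanding the square shows that one vector $\theta$ serves both signs. All scores are at most $\frac12$, so all rewards lie in $[0,1]$.

If $j(x')\ne0$, both scores are at most $\frac12-\kappa^{-1}$, so both rewards are $O(\kappa)$. If $j(x')=0$, the response $\operatorname{sign}(t)$ has reward $f(\frac12)+O(\kappa)$ and the other has reward $O(\kappa)$. In both cases
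$$\tanh(\Delta/2)=\mathbb E[Y\mid x]+O(\kappa).$$
This proves condition 1 with $\delta=O(\kappa n^2)$.

**Conclusion.** The variable $\langle s',x'\rangle$ is symmetric, unimodal and supported in $[-n^2/2,n^2/2]$. Hence $\Pr(j(x')=0)\ge n^{-2}$. Condition 3 holds with $g=\tau_0/(4n^2)$, which does not depend on $\kappa$.

Put $\varepsilon=g/10$ and $d=M(n^2+n+1)$. Take $M$ to be a power of $n$ large enough that $d^{-\gamma}\le\varepsilon$ and $d^{1-\gamma}\le M/10$. The parameters $(d,b,\varepsilon)$ fix the learner's running time $N=n^{O(1)}$. Now set $\kappa=1/(n^3(N+g^{-2}))$ and apply Lemma 6. □

### A.5 Proof of Theorem 4

We use two published results.

- **Kakade et al. (2011, Theorem 2), with a holdout set.** Suppose $\|\phi\|_2\le1$, $Z\in[0,1]$ and $\mathbb E[Z\mid\phi]=\psi(\langle\theta,\phi\rangle)$. Here $\|\theta\|_2\le W$, and $\psi:\mathbb R\to[0,1]$ is unknown, nondecreasing and 1-Lipschitz. Then with high probability one can find $h$ with $\mathbb E(h-\mathbb E[Z\mid\phi])^2\le\varepsilon'$, in time $\mathrm{poly}(d,W,1/\varepsilon')$.
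- **Blum et al. (1998).** Under any distribution on $b$-bit vectors, halfspaces are learnable to error $\varepsilon'$ in time $\mathrm{poly}(d,b,1/\varepsilon')$ by statistical queries. These are estimates, to inverse-polynomial accuracy, of means of bounded functions of the labelled example.

**(a)** Keep one random edge from each pair of prompts. Its endpoints $v,v'$ are independent, each a uniformly chosen response to a random prompt. Hence
$$\Pr(Y=1\mid v)=U(r(v)),\qquad U(t)=\mathbb E\,\sigma(t-r(v')),$$
and $1/6\le U'\le1/4$ on $[0,1]$.

For a regular instance, apply the first result with $\psi=U\circ f$ to get $\mathbb E|h-U(r)|\le\varepsilon/12$. Choose the response with larger $h$. Whenever this errs,
$$|\Delta|/6\le|h(\phi_+)-U(r_+)|+|h(\phi_-)-U(r_-)|.$$
So the regret is at most $\varepsilon$.

For a binary instance, $U(1)-U(0)=\tau:=\sigma(1)-\frac12$. For any bounded $\psi$,
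$$\tau\,\mathbb E[\psi(\phi)r]=\mathbb E[\psi(\phi)\mathbf 1\{Y=1\}]-U(0)\,\mathbb E\psi(\phi).$$
Given $U(0)$, this answers all statistical queries about $(\phi,r)$. Run the halfspace learner for each guess of $U(0)$ on a sufficiently fine polynomial grid. One run returns a $\{0,1\}$-valued $h$ with $\operatorname{err}(h)\le\varepsilon^2/8$.

To select among the runs, put $p=\mathbb Er$ and note that
$$\mathbb E[Y(h(v)-h(v'))]=4\tau\operatorname{Cov}(r,h),$$
$$\Gamma(h):=\operatorname{Var}(r)-\operatorname{Cov}(r,h)=(1-p)\Pr(r>h)+p\Pr(r<h).$$
Thus $\min(p,1-p)\operatorname{err}(h)\le\Gamma(h)\le\operatorname{err}(h)$. Fresh comparisons select a candidate with $\Gamma(h)\le\varepsilon^2/4$. Choosing the response with larger $h$ then has regret at most
$$2\min(\operatorname{err}(h),p,1-p)\le2\sqrt{\Gamma(h)}\le\varepsilon.$$

**(b)** Given the prompt, $\mathbb EY_1=2\tau\Delta$ and $\mathbb EY_1Y_2=4\tau^2\Delta^2$. Also $\mathbf 1\{\Delta=\pm1\}=(\Delta^2\pm\Delta)/2$.

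If $\Pr(\Delta\ne0)\le\varepsilon$, any policy succeeds. Otherwise these identities answer statistical queries about $(\phi_+-\phi_-,\Delta)$ conditioned on $\Delta\ne0$. That distribution is labelled by the halfspace $\theta$, so learning it to error $\varepsilon$ suffices.

**(c)** Draw $O(d/\varepsilon^2)$ prompts. With probability $0.9$, each prompt's mean label is within $\varepsilon/20$ of its $m$. Keep the prompts whose mean label exceeds $\varepsilon/10$ in modulus. Their signs are correct, and by Eq. 1 they include every sampled prompt with $|\Delta|>\varepsilon/2$.

Linear programming finds a halfspace consistent with them, since $\theta$ is one. By uniform convergence, the event that it errs and $|\Delta|>\varepsilon/2$ has probability at most $\varepsilon/2$. Its regret is at most $\varepsilon$. □

### A.6 Proof of Proposition 5

For the learner, run the regular case of Theorem 4(a) separately on the $+$ and $-$ responses. Both face the same opponent distribution, so they share the function $U$. The same regret bound applies.

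For hardness, let $x$ be uniform on $[-\frac12,\frac12)^n$, with $\phi_\pm=x/n$ and $\theta=ns$. The score is $t=\langle s,x\rangle$. Define
$$f_\pm(t)=\frac12+\frac1{2n^2}\Big(t\pm\frac{\cos2\pi t}{2\pi}\Big)\qquad\text{for }|t|\le n^2/2,$$
extended by constants. These are nondecreasing, 1-Lipschitz and $[0,1]$-valued. The difference $\Delta=\cos(2\pi t)/(2\pi n^2)$ depends only on $t\bmod1$, which is uniform. So the gain is $g=cn^{-2}$.

Take $M=n^4$, which makes the weights of every direct sum have norm at most $d=n^5$. A learner with running time $N$ reads at most $N$ labels on any prompt, so give it $N$ labels on each.

Draw these labels $y$ from their marginal law, which has $\mathbb EY=0$. Let $\rho$ be the posterior density of $t\bmod1$ given $y$. Then $\operatorname{var}(\rho)\le\sup|(\log\rho)'|\le N$. With $x=z$, conditions 1 and 2 hold up to rounding, and Lemma 6 applies. □
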